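\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Inversion of the Chebyshev--Chernoff inequality without convexity:\\
sharp bounds in mean square and an integral test}

\vspace{4mm}
{\bf Abstract}
\end{center}

Suppose only that ${\bf E}e^{\lambda\xi}\ge e^{\phi(\lambda)}$ for $0<a\le\lambda<b$, where $\phi$ has a finite Young--Fenchel transform $\phi^*$. We bound the ratio ${\bf P}(\xi\ge x)/e^{-\phi^*(x)}$ from below in mean square, with the best constant. For $b=\infty$ and a non-decreasing $h\ge1$ we deduce that the estimate ${\bf P}(\xi\ge x)\ge e^{-\phi^*(x)}/h(\phi^*(x))$ holds at arbitrarily large points $x$, for all such $\xi$ and $\phi$, if and only if $\int^\infty h^{-2}<\infty$. For non-negative variables with log-concave tail and unbounded $\phi$ we find the best bound at every point.

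\section{Notations. Earlier results. The problem.}

For a real random variable (r.v.) $\xi$ put
$$
T(x)={\bf P}(\xi\ge x),\qquad G(x)=-\ln T(x),\qquad \Theta(\lambda)={\bf E}e^{\lambda\xi}\in(0,\infty].
$$
By Fubini's theorem, the moment generating function (MGF) satisfies
$$
\Theta(\lambda)=\lambda\int_{\mathbb R}e^{\lambda x}\,T(x)\,dx,\qquad\lambda>0. \eqno(1.1)
$$

Let $0<a<b\le\infty$, and let $\phi:[a,b)\to\mathbb R$ be a Borel function, bounded from below. If $b=\infty$ we always assume that $\phi(\lambda)/\lambda\to\infty$. This is exactly the condition under which
$$
\phi^*(x)=\sup_{a\le\lambda<b}(\lambda x-\phi(\lambda))
$$
is finite for all $x$. The function $\phi^*$ is convex. Its right derivative $(\phi^*)'$ is at least $a$ and tends to $b$ as $x\to\infty$. Our hypothesis on $\xi$ is the {\it unilateral} estimate
$$
\Theta(\lambda)\ge e^{\phi(\lambda)},\qquad a\le\lambda<b, \eqno(1.2)
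$$
and we seek lower bounds for the ratio
$$
R(x):=T(x)\,e^{\phi^*(x)}.
$$
For the {\it natural} function $\phi=\ln\Theta$, the Chebyshev--Chernoff inequality says that $R\le1$.

Some statements require $\phi$ to be unbounded, which is automatic for $b=\infty$. In that case (1.2) forces $T>0$ everywhere. For bounded $\phi$ a large constant satisfies (1.2), so nothing can be said about $T(x)$ as $x\to\infty$.

\vspace{3mm}

The main theorem of Ostrovsky and Sirota [8, Theorem 3.1] derives from (1.2), with $a=1$ and $\xi\ge0$, the bound
$$
T(x)\ge\exp(-\phi^*(cx)),\qquad x\ge1, \eqno(1.3)
$$
with an unspecified constant $c$. It imposes regularity and integrability conditions on $\phi$, and it assumes that the unknown function $G$ is {\it convex}. The multivariate inverse estimates of this type in [5] also assume convexity and have logarithmic accuracy. The results of [1], [13], [14] and [8, Sections 4--5] need no convexity, but they use an upper bound for the MGF as well.

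More is known for log-concave densities and the natural function. In dimension one, Brazitikos and Chasapis [4] give $\phi^*\ge(1-\epsilon)(G-\ln2)+\ln\epsilon$, $0<\epsilon<1$, in the right tail; see also Pafis [9]. Giannopoulos and Pafis [6, Theorem 1.3] show that there $R(\phi'(\lambda))$ is comparable with $(1+\lambda\sqrt{\phi''(\lambda)})^{-1}$, up to absolute constants. The model for such estimates is the saddle-point factor of Bahadur and Ranga Rao [2],
$$
R_0(\phi'(\lambda))=\frac1{\lambda\sqrt{2\pi\phi''(\lambda)}}. \eqno(1.4)
$$

\vspace{3mm}

{\bf What follows from (1.2) alone, for an arbitrary distribution and an irregular function $\phi$?}

\vspace{3mm}

The bound (1.3) may then fail for every $c$ (Example 5.2). So one has to average, or to select the points $x$, or to pay for the lack of convexity. We do each of these.

\vspace{3mm}

{\bf We show that the factor (1.4), with its constant, is a lower bound in mean square for every distribution.}

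\vspace{3mm}

This is Theorem 3.1 A. Theorem 3.2 controls the loss at the supporting points of $G$, again with the best constant. Section 4 determines exactly which losses $h(\phi^*(x))$, with $h$ non-decreasing, can be guaranteed at arbitrarily large points. Section 5 recovers (1.3) for unbounded $\phi$, with no regularity conditions and, for large $x$, with any $c>1$. It also gives the best possible bound in the convex case.

\section{Auxiliary estimates. The saddle-point method in mean square.}

In this section $\Lambda\subset\mathbb R^d$ is a Borel set, and $\psi:\mathbb R^d\to\mathbb R$, $\chi:\Lambda\to\mathbb R$ are Borel functions such that
$$
D(\lambda,x):=\psi(x)+\chi(\lambda)-(\lambda,x)\ge0. \eqno(2.1)
$$
For a Borel function $f\ge0$ define the Laplace integral
$$
Kf(\lambda)=\int_{\mathbb R^d}e^{-D(\lambda,x)}f(x)\,dx,\qquad\lambda\in\Lambda.
$$

{\bf Theorem 2.1.} {\it Under (2.1),}
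$$
\int_\Lambda (Kf(\lambda))^2\,d\lambda\le(2\pi)^d\int_{\mathbb R^d}f^2(x)\,dx. \eqno(2.2)
$$

{\bf Proof.} We include $K$ in an analytic family of operators, in the manner of Stein [12]. By duality and monotone convergence it suffices to prove
$$
\int_\Lambda g\,Kf\,d\lambda\le C:=(2\pi)^{d/2}\|f\|_2\|g\|_2
$$
for bounded $f,g\ge0$ with bounded supports. Put
$$
F(w)=\int_\Lambda\int_{\mathbb R^d}e^{-wD(\lambda,x)}f(x)g(\lambda)\,dx\,d\lambda,\qquad {\rm Re}\,w\ge0.
$$
Since $D\ge0$, this function is bounded and continuous in the closed half-plane and holomorphic inside it. For real $t\ne0$,
$$
F(it)=\int_\Lambda g(\lambda)e^{-it\chi(\lambda)}\left[\int_{\mathbb R^d}e^{i(t\lambda,x)}f(x)e^{-it\psi(x)}\,dx\right]d\lambda.
$$
The bracket is the Fourier transform, at the point $t\lambda$, of a function of modulus $f$. By Plancherel's theorem its norm in $L_2(\mathbb R^d,d\lambda)$ is $(2\pi/|t|)^{d/2}\|f\|_2$. Hence $|t|^{d/2}|F(it)|\le C$.

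Thus $w^{d/2}F(w)$, with the principal branch, is continuous in the closed half-plane, holomorphic inside, of at most polynomial growth, and bounded by $C$ on the boundary. By the Phragm\'en--Lindel\"of theorem it is bounded by $C$ everywhere. In particular $F(1)\le C$, Q.E.D.

\vspace{3mm}

We also need a version which is local and invariant under a change of scale.

\vspace{3mm}

{\bf Theorem 2.2.} {\it Let $d=1$, $\Lambda\subset(0,\infty)$, and let $\psi$ in (2.1) be convex and non-decreasing, with right derivative $\psi'$. Let $z\in\mathbb R$, $S=\psi'(z)$, and $0\le f\le\eta$ for a constant $\eta$. Then}
$$
\int_{\Lambda\cap(0,S)}\left(\lambda Kf(\lambda)-\frac{\eta S}{S-\lambda}\right)_+^2\frac{d\lambda}\lambda\le2\pi\int_{-\infty}^zf^2\,d\psi. \eqno(2.3)
$$

{\bf Proof.} Fix $\lambda\in\Lambda\cap(0,S)$. For $x\ge z$, convexity and $D(\lambda,z)\ge0$ give $D(\lambda,x)\ge(S-\lambda)(x-z)$. Therefore
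$$
\lambda\int_z^\infty e^{-D}f\,dx\le\frac{\eta\lambda}{S-\lambda}.
$$
For $x\le z$ we use
$$
\lambda\le\sqrt{\lambda\psi'(x)}+(\lambda-\psi'(x))_+.
$$
The set $\{\psi'<\lambda\}$ is an interval. On it, $(\lambda-\psi')e^{-D}$ is a.e. the derivative of the locally absolutely continuous function $x\mapsto e^{-D(\lambda,x)}\in(0,1]$. Hence
$$
\int_{-\infty}^z(\lambda-\psi')_+\,e^{-D}f\,dx\le\eta.
$$
Put $f_1=f\sqrt{\psi'}\;{\bf 1}_{(-\infty,z]}$. Adding these estimates, we obtain
$$
\lambda Kf(\lambda)\le\sqrt\lambda\,Kf_1(\lambda)+\frac{\eta S}{S-\lambda}.
$$
So the left side of (2.3) is at most $\int_\Lambda(Kf_1)^2d\lambda$. Now apply (2.2) to $f_1$, Q.E.D.

\section{Main result: unilateral lower bounds for an arbitrary distribution.}

{\bf Definition 3.1.} Let $T>0$ everywhere, and let $H$ be the greatest convex minorant of $G$ on $\mathbb R$, so that $0\le H\le G$. The {\it convexity defect} of $\xi$ is $\Delta=G-H$.

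\vspace{3mm}

For $u\ge0$ denote by $\gamma(u)$ the root $\gamma\ge1$ of the equation $\gamma-1-\ln\gamma=u$. Then $\gamma(u)=u+\ln u+1+o(1)$ as $u\to\infty$.

\vspace{3mm}

{\bf Theorem 3.1.} {\it Let $\xi$ be any r.v. satisfying (1.2).}

{\bf A.} {\it For every real $y$,
$$
\int_y^\infty R^2(x)\,dx\ge\frac1{2\pi}\int_a^b\left(1-e^{\lambda y-\phi(\lambda)}\right)_+^2\frac{d\lambda}{\lambda^2}. \eqno(3.1)
$$
In particular,
$$
\int_{\mathbb R}R^2(x)\,dx\ge\frac1{2\pi}\left(\frac1a-\frac1b\right). \eqno(3.2)
$$
For each pair $a,b$, the right side of (3.2) is the infimum of the left side over all $\xi$ and $\phi$.}

{\bf B.} {\it If $b=\infty$ and $R(x)\to0$ as $x\to\infty$, then
$$
\liminf_{z\to\infty}\ \frac1{\ln(\phi^*)'(z)}\int_0^zR^2\,d\phi^*\ge\frac1{2\pi}. \eqno(3.3)
$$
Equality holds for the standard normal law with its natural function.}

{\bf C.} {\it Let $\phi$ be unbounded. At every $x>0$ with $\phi^*(x)\ge ax+G(0)$, and hence for all large $x$,
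$$
R(x)\ge\frac{e^{-\Delta(x)}}{e\,\gamma(\phi^*(x))}. \eqno(3.4)
$$
For $b<\infty$, equality holds at all large $x$ for the exponential law of rate $b$ with its natural function. Whenever $\phi$ is the natural function of $\xi$, one also has $R\le e^{-\Delta}$.}

\vspace{3mm}

{\bf Proof. A.} Use Section 2 with $\Lambda=[a,b)$, $\psi=\phi^*$, $\chi=\phi$ and $f=R\,{\bf 1}_{[y,\infty)}$. From (1.1), (1.2) and $T\le1$ we get
$$
\lambda Kf(\lambda)=\lambda e^{-\phi(\lambda)}\int_y^\infty e^{\lambda x}T(x)\,dx\ge\left(1-e^{\lambda y-\phi(\lambda)}\right)_+. \eqno(3.5)
$$
Theorem 2.1 gives (3.1). Letting $y\to-\infty$ gives (3.2).

For sharpness, let $\xi$ be centered normal with variance $\sigma^2$, and let $\phi(\lambda)=\sigma^2\lambda^2/2$. Write $x=\sigma^2t$, and let $\delta(t)$ be the distance from $t$ to $[a,b)$. Then $\phi^*(x)=\sigma^2(t^2-\delta^2(t))/2$. We use $T\le1$ for $t\le a/4$, and $T(x)\le e^{-\sigma^2t^2/2}/(\sigma t\sqrt{2\pi})$ for $t>a/4$. This gives
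$$
\int_{\mathbb R}R^2dx\le\frac{e^{-\sigma^2a^2/2}}{2a}+\frac1{2\pi}\int_{a/4}^\infty e^{-\sigma^2\delta^2(t)}\frac{dt}{t^2}.
$$
As $\sigma\to\infty$, the last expression tends to the right side of (3.2).

\vspace{2mm}

{\bf B.} Fix $\eta\in(0,1/3)$ and choose $y\ge0$ such that $R\le\eta$ on $[y,\infty)$. Take $f$ as above. Since $\phi(\lambda)/\lambda\to\infty$, (3.5) gives $\lambda Kf(\lambda)\ge1-\eta$ for all $\lambda\ge\lambda_1$, with some $\lambda_1\ge a$.

Let $z>y$ be so large that $S=(\phi^*)'(z)>2\lambda_1$. On $[\lambda_1,S/2]$ we have $S/(S-\lambda)\le2$, so Theorem 2.2 yields
$$
(1-3\eta)^2\,\ln\frac S{2\lambda_1}\le2\pi\int_y^zR^2\,d\phi^*.
$$
Let $z\to\infty$, so that $S\to\infty$, and then let $\eta\to0$. This proves (3.3). For the standard normal law, $\phi^*(x)=x^2/2$ when $x\ge a$ and $R(x)\sim1/(x\sqrt{2\pi})$, which gives equality.

\vspace{2mm}

{\bf C.} The condition on $x$ holds eventually because $(\phi^*)'\to b>a$. Put $g=H(x)$. Since $e^{-\gamma(u)}=e^{-u}/(e\gamma(u))$, the inequality (3.4) means that
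$$
g\le\gamma(\phi^*(x)). \eqno(3.6)
$$
We may suppose that $g>1$. Let $s$ be a subgradient of $H$ at $x$. It is positive, because $H(-\infty)=0$. For all $y$,
$$
T(y)\le\min\left(1,\ e^{-g-s(y-x)}\right),
$$
and so, by (1.1),
$$
\Theta(\lambda)\le\frac{e^{\lambda(x-g/s)}}{1-\lambda/s},\qquad0<\lambda<s. \eqno(3.7)
$$
As $\phi$ is unbounded, (3.7) implies $s\le b$. Take $\lambda=s(1-1/g)<b$.

If $\lambda\ge a$, then (1.2) and (3.7) give
$$
g-1-\ln g\le\lambda x-\phi(\lambda)\le\phi^*(x).
$$
If $\lambda<a$, we use $g-G(0)\le sx$ and find
$$
g-1-G(0)\le(g-G(0))(1-1/g)\le\lambda x<ax,
$$
so that $g-1\le\phi^*(x)$. In both cases (3.6) follows.

For the exponential law, $\Delta=0$ and $\phi^*(x)=bx-1-\ln(bx)$ when $x\ge1/(b-a)$. Then (3.6) is an equality. Finally, for a natural function, $\phi^*$ is a convex minorant of $G$. Hence $\phi^*\le H$, that is, $R\le e^{-\Delta}$, Q.E.D.

\vspace{3mm}

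{\bf Remark 3.1.} For smooth $\phi$ with $\phi''>0$, the substitution $x=\phi'(\lambda)$ shows that the integral of $R_0^2$ over the range of $\phi'$ is exactly the right side of (3.2). The exponent 2 cannot be increased: in the normal example above, $\int R^q\,dx=O(\sigma^{2-q})\to0$ for every $q>2$.

\vspace{3mm}

{\bf Remark 3.2.} Part C is the elementary one. Comparison with an exponential law is a classical device of reliability theory [3]. For log-concave densities and natural $\phi$, the inequality of [4], optimized in $\epsilon$, already gives (3.4) up to a factor 2.

\vspace{3mm}

A lower bound for $\int R^2$ allows $R$ to be large on a small set only. We now bound the mean square of the {\it loss} $1/R$ from above, on a set of points which does not depend on $\phi$.

\vspace{3mm}

{\bf Definition 3.2.} A point $x$ is {\it supporting, with slope} $s>0$, if it maximizes $y\mapsto e^{sy}T(y)$. When $\Theta(s)<\infty$, put
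$$
m(s)=\sup_y(sy-G(y)),\qquad N(s)=\Theta(s)e^{-m(s)}\ge1.
$$

Suppose that $\Theta(s')<\infty$ for some $s'>s$. Then $e^{sy}T(y)$ is upper semi-continuous and vanishes at $\pm\infty$. So there is a least supporting point with slope $s$; we call it $x(s)$. The defect $\Delta$ vanishes at supporting points. If $G$ is finite and convex, then every $x$ with $G(x)>0$ is supporting, and the hazard rate $G'(x)$ serves as its slope.

\vspace{3mm}

{\bf Theorem 3.2.} {\it Let $\xi$ be any r.v., and let $z$ be a supporting point with slope $S$. Then
$$
\int_0^S\left(N(s)-\frac S{S-s}\right)_+^2\frac{ds}s\le2\pi\,G(z), \eqno(3.8)
$$
and the constant $2\pi$ is the best possible. If (1.2) holds, $s\in[a,b)$ and $\Theta(s)<\infty$, then at every supporting point $x$ with slope $s$}
$$
T(x)\ge e^{-\phi^*(x)}/N(s). \eqno(3.9)
$$

{\bf Proof.} We have $G\ge0$ and $G(y)\ge G(z)+S(y-z)$. Hence $\Theta$ is finite on $(0,S)$, and
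$$
sz-G(z)\le m(s)\le sz\quad(0<s\le S),\qquad m(S)=Sz-G(z).
$$
Put $\psi(y)=\sup_{0<s\le S}(sy-m(s))$. By these relations $\psi$ is finite, convex and non-decreasing, $0\le\psi\le G$, and $\psi(y)=G(z)+S(y-z)$ for $y\ge z$.

Apply Theorem 2.2 with $\Lambda=(0,S)$, $\chi=m$ and $f=\eta=1$. By (1.1) and $T\le e^{-\psi}$ we have $N(s)\le sKf(s)$. Also $\int_{-\infty}^zd\psi\le G(z)$. This proves (3.8).

For the standard normal law, $N(s)\sim s\sqrt{2\pi}$ and $G(z)\sim S^2/2$. So both sides of (3.8) are asymptotic to $\pi S^2$ as $S\to\infty$.

Finally, $T(x)=e^{m(s)-sx}\ge e^{\phi(s)-sx}/N(s)\ge e^{-\phi^*(x)}/N(s)$, Q.E.D.

\section{Main result. Exact order of the loss. Integral test.}

In this section $h:[0,\infty)\to[1,\infty)$ is any non-decreasing function. We ask when
$$
T(x)\ge\frac{e^{-\phi^*(x)}}{h(\phi^*(x))} \eqno(4.1)
$$
must hold at arbitrarily large points $x$. Put $\nu=2$ if $b=\infty$, and $\nu=1$ if $b<\infty$.

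\vspace{3mm}

{\bf Theorem 4.1.} {\bf A.} {\it If $\int_0^\infty h^{-\nu}(u)\,du<\infty$, then for every unbounded $\phi$ and every r.v. satisfying (1.2),}
$$
\limsup_{x\to\infty}R(x)\,h(\phi^*(x))=\infty.
$$

{\bf B.} {\it If $\int_0^\infty h^{-\nu}(u)\,du=\infty$, then there is a r.v. $\xi\ge0$ whose natural function $\phi$ is finite and unbounded on $[a,b)$, is superlinear if $b=\infty$, and satisfies}
$$
\lim_{x\to\infty}R(x)\,h(\phi^*(x))=0.
$$

For example, when $b=\infty$, the loss $\sqrt u\,(\ln u)^{\beta}$ can always be guaranteed if $\beta>1/2$, but not if $\beta=1/2$.

\vspace{3mm}

{\bf Proof. A.} Suppose, to the contrary, that $R\le C/h(\phi^*)$ on some half-line $[x_0,\infty)$.

If $b=\infty$, then $R\to0$ and $\int_{x_0}^\infty R^2d\phi^*\le C^2\int_0^\infty h^{-2}<\infty$. This contradicts (3.3).

Let $b<\infty$. Since $(\phi^*)'\ge a$, we have $\int_{x_0}^\infty R\,dx\le(C/a)\int_0^\infty h^{-1}<\infty$. For the same reason $R\le e^{\phi^*}$ is integrable on $(-\infty,x_0]$. Choose $\lambda_n$ with $\phi(\lambda_n)\to\infty$. By (1.1) and (1.2),
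$$
\frac1b\le\int_{\mathbb R}e^{\lambda_nx-\phi(\lambda_n)-\phi^*(x)}R(x)\,dx.
$$
The exponential factor is at most 1 and tends to 0 at each $x$. Dominated convergence gives a contradiction.

\vspace{2mm}

{\bf B.} We first construct a continuous non-increasing function $r>0$ on $[0,\infty)$ such that
$$
r^\nu(u)\le\frac1{1+u},\qquad\int_0^\infty r^\nu=\infty,\qquad r(u)h(u)\to0. \eqno(4.2)
$$
The function $r_1(u)=h(u)^{-1}\left(1+\int_0^uh^{-\nu}\right)^{-1/\nu}$ is non-increasing and has the last two properties. The function $r_2(u)=\min(r_1(u),(1+u)^{-1/\nu})$ has all three. Indeed, either $r_2=r_1$ eventually, or $\int_{u/2}^ur_2^\nu\ge u/(2+2u)$ for arbitrarily large $u$. Take $r(u)=\int_u^{u+1}r_2$, which lies between $r_2(u+1)$ and $r_2(u)$.

In both cases below we define $\xi$ by
$$
T(x)=1\quad(x\le0),\qquad T(x)=e^{-\psi(x)}\,r(\psi(x))\quad(x>0),
$$
where $\psi$ is an increasing bijection of $[0,\infty)$. We show that the natural function is as stated and that $\phi^*\le\psi$ for large $x$. This suffices, because then $R\,h(\phi^*)\le r(\psi)h(\psi)\to0$.

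{\it The case $b<\infty$.} Take $\psi(x)=bx$. By (1.1) and (4.2), $\Theta$ is finite on $[a,b)$ and tends to infinity at $b$. As $\phi\ge0$, we have $\phi^*(x)\le bx$ for $x\ge0$.

{\it The case $b=\infty$.} Put
$$
k(u)=\exp\left(\frac1{18}\int_0^ur^2\right),\qquad Q(u)=\int_0^u\frac{dv}{k(v)}.
$$
By (4.2), $k$ increases to infinity and $k(u)\le(1+u)^{1/18}$, so $Q(\infty)=\infty$. Let $\psi=Q^{-1}$. This function is convex and superlinear, with $\psi'(Q(u))=k(u)$. Hence $\Theta$ is finite on $(0,\infty)$. Also $\phi(\lambda)/\lambda\to\infty$, since $\xi$ is unbounded.

Let $\lambda=k(u)$. The substitution $x=Q(v)$ in (1.1) gives
$$
\Theta(\lambda)\,e^{u-\lambda Q(u)}\ge\int_0^u\frac{k(u)}{k(v)}\,r(v)\exp\left\{-\int_v^u\left(\frac{k(u)}{k(t)}-1\right)dt\right\}dv. \eqno(4.3)
$$
Since $r\le1$, we have $\int_0^\infty r=\infty$. So for all $u$ beyond some $u_0$ there is $v_0\ge0$ with $\int_{v_0}^ur=3$. For $t\in[v_0,u]$, the monotonicity of $r$ gives
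$$
\frac1{18}\int_t^ur^2\le\frac{r(t)}6\le\frac16,\qquad\mbox{whence}\qquad\frac{k(u)}{k(t)}-1\le\frac{r(t)}3.
$$
Thus the inner integral in (4.3) is at most 1 for $v\in[v_0,u]$, and the right side of (4.3) is at least $3/e>1$.

Now let $x\ge0$. If $\lambda=k(u)\ge k(u_0)$, we conclude by the convexity of $\psi$ that
$$
\lambda x-\phi(\lambda)\le u+k(u)(x-Q(u))\le\psi(x).
$$
If $\lambda<k(u_0)$, then $\lambda x-\phi(\lambda)\le k(u_0)x$, which is below $\psi(x)$ for large $x$. Hence $\phi^*\le\psi$ eventually, Q.E.D.

\vspace{3mm}

For an everywhere finite MGF we can also say where (4.1) holds.

\vspace{3mm}

{\bf Theorem 4.2.} {\it Let $b=\infty$, let (1.2) hold, and let $\Theta$ be finite on $(0,\infty)$. If $\int_0^\infty h^{-2}<\infty$, then there is a set $E\subset[a,\infty)$ with $\int_Eds/s<\infty$ such that (4.1) holds at every supporting point with a slope in $[a,\infty)\setminus E$.}

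\vspace{3mm}

{\bf Proof.} The maximality of $x(s)$ and $x(s')$ gives $(s'-s)(x(s')-x(s))\ge0$, so $x(s)$ is non-decreasing. It tends to infinity, since $e^{sx(s)}\ge e^{sy}T(y)$ and $T(y)>0$ for every $y$. Put $h_j=h(2^{j-1})$ and
$$
E_j=\{s\ge a:\ 2^j\le G(x(s))<2^{j+1},\ N(s)>h_j\}.
$$
These sets are Borel and bounded. The hypothesis on $h$ gives $\sum2^jh_j^{-2}<\infty$. In particular $h_j\ge2^{j/2}\ge4$ for all $j\ge j_0$, with some $j_0$.

Let $j\ge j_0$ and $S\in E_j$. If $s\in E_j$ and $s\le S(1-2/h_j)$, then $N(s)-S/(S-s)\ge h_j/2$. So (3.8) with $z=x(S)$ gives
$$
\int_{E_j\cap(0,S]}\frac{ds}s\le\frac{16\pi\,2^j}{h_j^2}-\ln\left(1-\frac2{h_j}\right)\le\frac{16\pi\,2^j}{h_j^2}+\frac4{h_j}.
$$
As $S\in E_j$ is arbitrary, the same bound holds for the whole of $E_j$. It is summable in $j$.

By (3.6), $G(x)\le2\phi^*(x)$ at all large supporting points. Choose $s_0>a$ such that this holds at all supporting points $x\ge x(s_0)$, and such that $G(x(s_0))\ge2^{j_0}$. Put $E=[a,s_0]\cup\bigcup_{j\ge j_0}E_j$.

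Let $x$ be supporting with slope $s\in[a,\infty)\setminus E$, and let $2^j\le G(x(s))<2^{j+1}$. Then $\phi^*(x)\ge G(x)/2\ge2^{j-1}$, so $N(s)\le h_j\le h(\phi^*(x))$. Now (3.9) gives (4.1), Q.E.D.

\vspace{3mm}

If $\phi$ has finite lower order, the logarithmic factors disappear and the constant can be found.

\vspace{3mm}

{\bf Theorem 4.3.} {\it Let $b=\infty$ and $\rho:=\liminf_{\lambda\to\infty}\ln\phi(\lambda)/\ln\lambda<\infty$, so that $\rho\ge1$. Then for every r.v. satisfying (1.2),
$$
\limsup_{x\to\infty}\ T(x)\,e^{\phi^*(x)}\sqrt{2\pi\rho\,\phi^*(x)}\ge1. \eqno(4.4)
$$
Equality occurs for each value $\rho\in[1,\infty)$.}

\vspace{3mm}

{\bf Proof.} If (4.4) fails, then $R^2\le\theta/(2\pi\rho\,\phi^*)$ eventually, with some $\theta\in(0,1)$. Then $R\to0$, and (3.3) gives
$$
\ln(\phi^*)'(z)\le(\theta/\rho+o(1))\ln\phi^*(z),\qquad z\to\infty. \eqno(4.5)
$$
Take $\lambda_n\to\infty$ with $\ln\phi(\lambda_n)/\ln\lambda_n\to\rho$, and define $z_n\to\infty$ by $\phi^*(z_n)=\phi(\lambda_n)$. Young's inequality gives $\lambda_nz_n\le2\phi^*(z_n)$. Hence, for large $n$,
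$$
(\phi^*)'(z_n)\ge\frac{\phi^*(z_n)-\phi^*(0)}{z_n}\ge\frac{\lambda_n}3.
$$
Now (4.5) yields $\ln(\lambda_n/3)\le(\theta+o(1))\ln\lambda_n$, which is impossible.

For equality take the natural function of one of the following laws. If $\rho>1$, let $G(x)=x_+^q/q$, where $1/q+1/\rho=1$. If $\rho=1$, let $G(x)=e^x$, so that $\Theta(\lambda)=\Gamma(1+\lambda)$. In both cases $(G')^2/G''=\rho G$ for $x>0$. The classical Laplace asymptotics (Stirling's formula if $\rho=1$) therefore read
$$
N(\lambda)\sim\sqrt{2\pi\rho\,G(x(\lambda))}={\rm const}\cdot\lambda^{\rho/2}.
$$
Further, with $D(\lambda,x)=G(x)+m(\lambda)-\lambda x\ge0$,
$$
R(x)=\sup_{\lambda\ge a}\ e^{-D(\lambda,x)}/N(\lambda).
$$
For $\lambda=tG'(x)$, the quotient $D/G(x)$ equals $q(1/q+t^\rho/\rho-t)$ in the first case and $1-t+t\ln t$ in the second. So the range $t\le1-\epsilon$ contributes at most $e^{-c(\epsilon)G(x)}$, with $c(\epsilon)>0$. The range $t>1-\epsilon$ contributes at most $(1+o(1))(1-\epsilon)^{-\rho/2}/N(G'(x))$, and $t=1$ contributes exactly $1/N(G'(x))$. Thus $R\sim(2\pi\rho G)^{-1/2}$ and $\phi^*=G+\ln R\sim G$, Q.E.D.

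\vspace{3mm}

{\bf Remark 4.1.} The form of these statements is borrowed from the Wiman--Valiron theory; see the surveys [7], [11]. The quantity $N(s)$ corresponds to the ratio of the maximum modulus of an entire function to its maximum term. The square root, the exceptional sets and, for finite order, the constant $\sqrt{2\pi}$ are classical there. Theorem 4.2 is an analogue of Wiman's inequality. Rosenbloom's probabilistic proof [10] of that inequality applies Chebyshev's inequality to a tilted law. We use Theorem 2.1 instead, and this is the source of the exact constants in (3.2), (3.3) and (3.8).

\section{Consequences. The convex case. Examples.}

{\bf Corollary 5.1.} {\it Let $\phi$ be unbounded, let (1.2) hold, and suppose that $\kappa:=\limsup_{x\to\infty}\Delta(x)/\phi^*(x)<\infty$. Then $T(x)\ge\exp(-\phi^*(cx))$ for every $c>1+\kappa$ and all large $x$.}

\vspace{3mm}

{\bf Proof.} By (3.6), $G\le(1+\kappa+o(1))\phi^*$. By convexity, $\phi^*(cx)\ge c\phi^*(x)-(c-1)\phi^*(0)$, Q.E.D.

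\vspace{3mm}

Since $T>0$, a larger $c$ covers all $x\ge1$. Convex $G$ has $\kappa=0$, so (1.3) is a particular case. In that case the extremal problem can be solved completely. Put
$$
\alpha(s)=\max\left\{0,\ \sup_{a\le\lambda<\min(b,s)}\frac{\phi(\lambda)+\ln(1-\lambda/s)}\lambda\right\}\in[0,\infty],\qquad s>0,
$$
with $\alpha(s)=0$ for $s\le a$.

\vspace{3mm}

{\bf Theorem 5.1.} {\it Let $\phi$ be unbounded, and let ${\cal C}(\phi)$ be the class of r.v. $\xi\ge0$ which satisfy (1.2) and have convex $G$. Then for every $x>0$}
$$
\inf_{\xi\in{\cal C}(\phi)}{\bf P}(\xi\ge x)=\exp\left\{-\sup_{s>0}\ s\,(x-\alpha(s))\right\}. \eqno(5.1)
$$

{\bf Proof.} The supremum is at least $ax>0$. Let $\xi\in{\cal C}(\phi)$ have $g=G(x)>0$, and let $s>0$ be a subgradient of $G$ at $x$. Since $G(0)=0$, we have $x-g/s\ge0$. Together with (3.7) and (1.2) this gives $x-g/s\ge\alpha(s)$, that is, $g\le s(x-\alpha(s))$.

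Conversely, let $\alpha(s)<x$ and let $\tau$ be a standard exponential r.v. The MGF of $\xi=\alpha(s)+\tau/s$ equals $e^{\lambda\alpha(s)}/(1-\lambda/s)$ for $\lambda<s$, and is infinite otherwise. So $\xi\in{\cal C}(\phi)$, and $G(x)=s(x-\alpha(s))$, Q.E.D.

\vspace{3mm}

{\bf Example 5.1.} Let $\phi(\lambda)=\lambda^2/2$ on $[1,\infty)$, and let $x\ge2$. Then
$$
\alpha(x)\le\max_{0\le\lambda<x}\left[\frac\lambda2+\frac{\ln(1-\lambda/x)}x\right]=\frac x2-\frac{1+\ln(x^2/2)}x.
$$
Taking $s=x$ in (5.1), and using (3.4) in the other direction, we find
$$
\inf_{\xi\in{\cal C}(\phi)}{\bf P}(\xi\ge x)\sim\frac2{e\,x^2}\,e^{-x^2/2},\qquad x\to\infty.
$$
No single r.v. can stay near this worst case. By Theorem 4.3, every r.v. satisfying (1.2), with convex $G$ or not, has
$$
\limsup_{x\to\infty}\ \sqrt{2\pi}\,x\,e^{x^2/2}\,{\bf P}(\xi\ge x)\ge1.
$$

{\bf Example 5.2.} Keep the same $\phi$. Put $x_n=n!$ and ${\bf P}(\xi=x_n)=\exp(-x_{n-1}x_n/2)$ for $n\ge2$, and place the remaining mass at 0. The MGF is finite everywhere. For $\lambda\in[x_{n-1},x_n]$,
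$$
\ln\Theta(\lambda)\ge x_n(\lambda-x_{n-1}/2)\ge\lambda^2/2,
$$
so (1.2) holds. But $G(x_n+1)\sim(n+1)x_n^2/2$. Hence (1.3) fails for every $c$, while Theorems 3.1--4.3 remain applicable under their stated conditions.

\section{Power level. Random vectors.}

Suppose that $({\bf E}|\xi|^p)^{1/p}\ge\zeta(p)>0$ for $a\le p<b$. Then $\ln\max(|\xi|,1)$ satisfies (1.2) with $\phi(p)=p\ln\zeta(p)$. If this $\phi$ meets the conditions of Section 1, our theorems compare ${\bf P}(|\xi|\ge x)$, $x>1$, with the moment bound
$$
e^{-\phi^*(\ln x)}=\inf_{a\le p<b}(\zeta(p)/x)^p.
$$

{\bf Example 6.1.} Let $({\bf E}|\xi|^p)^{1/p}\ge Cp^{1/\beta}$ for all $p\ge1$, where $C,\beta>0$. Here $\rho=1$, and $\phi^*(\ln x)=u(x):=(x/C)^\beta/(e\beta)$ for large $x$. With no upper bound for the moments, Theorem 4.3 gives
$$
\limsup_{x\to\infty}\ \sqrt{2\pi u(x)}\ e^{u(x)}\,{\bf P}(|\xi|\ge x)\ge1.
$$

The extension to random vectors was proposed in [8, Section 8]. For the bound (3.2) it needs no new idea.

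\vspace{3mm}

{\bf Theorem 6.1.} {\it Let $\xi$ be a random vector in $\mathbb R^d$ with ${\bf E}e^{(\lambda,\xi)}\ge e^{\phi(\lambda)}$ on a Borel set $\Lambda\subset(0,\infty)^d$. Suppose that $\phi$ is real and Borel, and that $\phi^*(x)=\sup_{\lambda\in\Lambda}((\lambda,x)-\phi(\lambda))$ is finite for all $x$. Put $T(x)={\bf P}(\xi_1\ge x_1,\dots,\xi_d\ge x_d)$. Then
$$
\int_{\mathbb R^d}T^2(x)\,e^{2\phi^*(x)}dx\ge\frac1{(2\pi)^d}\int_\Lambda\frac{d\lambda}{(\lambda_1\cdots\lambda_d)^2}.
$$
The constant is the best possible for each box $\Lambda=\prod[a_j,b_j)$.}

\vspace{3mm}

{\bf Proof.} By Fubini's theorem, ${\bf E}e^{(\lambda,\xi)}=\lambda_1\cdots\lambda_d\int e^{(\lambda,x)}T(x)\,dx$. Take $\psi=\phi^*$, $\chi=\phi$ and $f=Te^{\phi^*}$. Then $Kf(\lambda)\ge(\lambda_1\cdots\lambda_d)^{-1}$, and (2.2) gives the inequality. For a box and independent normal coordinates with their natural function, both sides factorize. So sharpness follows from the proof of Theorem 3.1 A, Q.E.D.

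\section{Concluding remarks.}

We have treated only the unilateral problem, and make no claim about the bilateral conjecture in [8, Remark 5.1]. It would be useful to know the analogue of Theorem 4.1 for $d\ge2$. Theorem 2.1 holds in every dimension, but our proof of Theorem 2.2 uses the ordering of the line.

\vspace{6mm}

{\bf References.}

\vspace{3mm}

{\bf 1. Bagdasarov D.R., Ostrovsky E.I.} {\it Reversion of Chebyshev's inequality.} Theory Probab. Appl., {\bf 40} (1996), 737--742.

{\bf 2. Bahadur R.R., Ranga Rao R.} {\it On deviations of the sample mean.} Ann. Math. Statist., {\bf 31} (1960), 1015--1027.

{\bf 3. Barlow R.E., Proschan F.} {\it Mathematical Theory of Reliability.} Wiley, 1965.

{\bf 4. Brazitikos S., Chasapis G.} {\it Sharp estimates for the Cram\'er transform of log-concave measures and geometric applications.} Preprint, 2024.

{\bf 5. Formica M.R., Ostrovsky E., Sirota L.} {\it Asymptotic and non-asymptotic estimates for multivariate Laplace integrals.} arXiv:1902.06290.

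{\bf 6. Giannopoulos A., Pafis M.} {\it Wet-part doubling for log-concave probability measures.} arXiv:2611.29020.

{\bf 7. Hayman W.K.} {\it The local growth of power series: a survey of the Wiman--Valiron method.} Canad. Math. Bull., {\bf 17} (1974), 317--358.

{\bf 8. Ostrovsky E., Sirota L.} {\it Inversion of Tchebychev-Tchernov inequality.} arXiv:1711.06896.

{\bf 9. Pafis M.} {\it Cram\'er transform, half-space depth and threshold phenomena for convex bodies.} arXiv:2608.29972.

{\bf 10. Rosenbloom P.C.} {\it Probability and entire functions.} In: Studies in Mathematical Analysis and Related Topics, Stanford Univ. Press, 1962, 325--332.

{\bf 11. Skaskiv O., Bandura A., Kuryliak A.} {\it A survey of results of the Wiman--Valiron theory over the last 50 years. I} (in Ukrainian). Visnyk Lviv Univ., Ser. Mech. Math., {\bf 97} (2025), 5--42.

{\bf 12. Stein E.M.} {\it Interpolation of linear operators.} Trans. Amer. Math. Soc., {\bf 83} (1956), 482--492.

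{\bf 13. Theodosopoulos T.} {\it A reversion of the Chernoff bound.} arXiv:math/0501360.

{\bf 14. Zhang A.R., Zhou Y.} {\it On the non-asymptotic and sharp lower tail bounds of random variables.} arXiv:1810.09006.

\end{document}
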